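\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{defi}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\mse}{\mathsf{MSE}}
\newcommand{\es}{\widehat\theta^{\mathsf{ES}}}
\newcommand{\sh}{\mathrm{sh}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hP}{\widehat P}
\newcommand{\hmu}{\widehat\mu}

\title{Off-Policy Evaluation under Weak Distributional Overlap\\ without Nuisance Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Off-policy evaluation in a Markov decision process (MDP) is hard when the ratio of the target and behavior stationary distributions is heavy-tailed. Mehrabi and Wager bounded the mean-squared error of a truncated doubly robust estimator by an oracle rate plus a product of the errors of two externally supplied nuisance estimates. Their minimax optimality result under geometric mixing is conditional on this product being small. We remove the condition. An estimator that splices importance-weighted excursions between frequently visited states attains the oracle rate of the mixing class with no nuisance estimates, no truncation and no logarithmic loss. It does so uniformly over MDPs with up to $T/\mathrm{polylog}(T)$ states, where $T$ is the trajectory length, and on countable state spaces under a logarithmic moment condition. This range is essentially the largest possible: with $T\,\mathrm{polylog}(T)$ states, the minimax exponent drops to that of partially observed MDPs. Below the threshold we determine the minimax rate, up to logarithms, jointly in the number of states and the tail index.
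\end{abstract}

\section{Introduction}

A decision maker who has run one dynamic policy for $T$ periods often wants to know how another would have performed. In an MDP, the difficulty of this question depends on the ratio $\omega=p_e/p_b$ of the state distributions under the evaluation and behavior policies. When $\omega$ is bounded, doubly robust estimators turn good estimates of $\omega$ and of the $Q$-function into $\sqrt T$-consistent estimates of the policy value \citep{kallus,liao}.

\citet{mw} extended this theory to ratios with a polynomial tail of index $1+\delta$. Their truncated doubly robust (TDR) estimator, tuned using $\delta$, satisfies
\begin{equation}\label{eq:mw}
\mse\lesssim r_T(\delta)+K_T^2\Xi_T^2,\qquad
r_x(\delta)=\begin{cases}x^{-2\delta/(1+\delta)},&\delta<1,\\ (1+\log x)/x,&\delta=1,\\ 1/x,&\delta>1.\end{cases}
\end{equation}
Here $K_T$ and $\Xi_T$ are the $L^2$ errors of estimates of the $Q$-function and of $\omega$. They also showed that a mixing time $t_0$ and a bound $e^\zeta$ on action-probability ratios imply the tail condition with $\delta_0=1/(\zeta t_0)$. The rate $r_T(\delta_0)$ matches a lower bound of \citet{hw}, apart from a logarithm at $\delta_0=1$.

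The second term in \eqref{eq:mw} is controlled only by assumption, and the assumption is strongest where weak overlap matters most. If $\omega$ is not square-integrable, every bounded estimate of it has $\Xi_T=\infty$. With $N$ states and both errors of order $\sqrt{N/T}$, the bound reaches $r_T(\delta)$, for $\delta<1$, only if $N\lesssim T^{1/(1+\delta)}$. So \eqref{eq:mw} does not say when the oracle rate can be attained from the trajectory alone.

We answer this question using an \emph{excursion-splicing} (ES) estimator. Put
\[
a=\frac{\delta}{1+\delta},\qquad a_0=\frac{\delta_0}{1+\delta_0}=\frac1{1+\zeta t_0},
\]
and let $m\ge 1/T$ bound the total behavior probability of the states whose individual probability is below $\mathrm{polylog}(T)/T$. For the long-run average reward we prove the following.
\begin{itemize}
\item Without nuisance estimates or knowledge of $\delta$, ES satisfies (Theorem \ref{thm:main})
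\[
\mse\lesssim r_T(\delta)+T^{cm^a}m^{2a}\,r_{Tm}(\delta_0).
\]
\item In the class defined by mixing and policy overlap alone, this bound is $O(r_T(\delta_0))$ as soon as $m\lesssim(\log T)^{-1/a_0}$. The product term in \eqref{eq:mw} can then be deleted. The resulting rate is minimax, including the logarithm at $\delta_0=1$.
\item For $\delta\ge\delta_0$ and $(\log T)^5\le N\le T/\mathrm{polylog}(T)$ states, the minimax rate is $r_T(\delta)+T^{-2a}N^{2(a-a_0)}$, up to logarithms in the second term.
\item For $N\ge T(\log T)^8$ it is $T^{-2/(2+\zeta t_0)}$ up to logarithms, even if $\omega$ is bounded.
\end{itemize}
We also give a nuisance-free bound for discounted rewards (Theorem \ref{thm:disc}).

\subsection{Related work}

Besides \citet{mw}, the closest work is \citet{hw}. They use importance weighting over cycles in MDPs that return to one reset state with probability bounded below. They also show that $T^{-2/(2+\zeta t_0)}$ is the minimax rate in partially observed MDPs. We need no reset state: every state may have probability $\mathrm{polylog}(T)/T$. Among later papers, \citet{dorn} studies thresholded doubly robust inference in static problems given nuisance rates. \citet{vdl} learn occupancy ratios within a function class under boundedness or subexponential tail conditions.

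ES combines known devices. Cutting a path at its visits to a set of states, with importance sampling in between, is the semi-regenerative method of \citet{calvin}. Propagating a state distribution through importance-weighted transition matrices is marginalized importance sampling \citep{xie}; see also \citet{yin}. We use cross-fitting \citep{dml} and a median of independent estimates \citep{ny}. Our contribution is an analysis that remains sharp when the weights have infinite variance and the set of states has nearly $T$ elements.

The lower bounds adapt the ladder chain of \citet{hw}. Hiding a latent state among many observed states is an idea used by \citet{jia}, among others. To do this with only about $T$ states we use information percolation \citep{abbe,pw}.

\section{Off-policy evaluation in MDPs}

We observe $S_0,A_0,R_0,\dots,S_T$. The state space $\mathcal S$ is standard Borel, the action space is finite, and $|R_t|\le1$. The behavior and evaluation policies $\pi_b,\pi_e$ are known, and $P_b,P_e$ denote the unknown state kernels they induce. The assumptions are those of \citet{mw}.

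\begin{assumption}[stationary MDP]\label{as:mdp}
Given the past, $A_t\sim\pi_b(\cdot\mid S_t)$, and the law of $(R_t,S_{t+1})$ is a fixed function of $(S_t,A_t)$. Also $S_0\sim p_b$, where $p_bP_b=p_b$.
\end{assumption}
\begin{assumption}[policy overlap]\label{as:pol}
We have $\pi_e\le C\pi_b$, where $C=e^\zeta>1$.
\end{assumption}
\begin{assumption}[$L^2$-mixing]\label{as:l2}
With $\Pi f=\int f\,dp_b$, we have $\sum_{j\ge1}\|P_b^j-\Pi\|_{L^2(p_b)}\le C_{\rm mix}$.
\end{assumption}
\begin{assumption}[geometric mixing]\label{as:geo}
Both $P_b$ and $P_e$ contract total variation distance by the factor $\rho=e^{-1/t_0}$.
\end{assumption}

Assumption \ref{as:l2} is the operator form of their $\rho$-mixing condition. Assumption \ref{as:geo} is needed only for long-run rewards. It implies Assumption \ref{as:l2}, because interpolation between $L^1$ and $L^\infty$ gives $\|P_b^j-\Pi\|_{L^2(p_b)}\le2\rho^{j/2}$.

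For a discount factor $0<\gamma<1$ and a known initial law $p_0$, let $p_e=(1-\gamma)\sum_t\gamma^tp_0P_e^t$. In the long-run problem, put $\gamma=1$ and let $p_e$ be the invariant law of $P_e$. In both cases the estimand is $\theta=\int \bar r\,dp_e$, where $\bar r(s)$ is the mean reward at $s$ under $\pi_e$.

Constants, including those hidden by $\lesssim$, depend only on the parameters in the assumptions being used. Our estimators lie in $[-1,1]$, so we may and do take $T$ larger than any such constant.

\subsection{Review: Weak distributional overlap}

\begin{defi}[\citealp{mw}]
We say $\delta$-weak distributional overlap holds, for $\delta>0$, if $\omega=dp_e/dp_b$ exists and $p_b(\omega>x)\le Bx^{-(1+\delta)}$ for all $x>0$.
\end{defi}

Integrating the tail, and then optimizing $p_e(D)\le xp_b(D)+p_e(\omega>x)$ over $x$, gives
\begin{equation}\label{eq:tail}
p_e(\omega>x)\lesssim x^{-\delta},\qquad p_e(D)\lesssim p_b(D)^a\quad\text{for measurable }D.
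\end{equation}
We will also use that, for $x\ge1$,
\begin{equation}\label{eq:r}
r_x(\delta)\asymp\frac1x\int_0^{x^{1/(1+\delta)}}(1\wedge y^{-\delta})\,dy,\qquad r_x(\delta)\ge x^{-2(a\wedge\frac12)}.
\end{equation}
The bound \eqref{eq:mw} is Theorem 3.1 (discounted) and Theorem 3.9 (long-run) of \citet{mw}. By their Theorem 4.1, Assumptions \ref{as:mdp}, \ref{as:pol} and \ref{as:geo} imply long-run $\delta_0$-weak overlap, with $B$ depending only on $\zeta$ and $t_0$. Nothing is lost by taking $\delta\ge\delta_0$ in that setting.

\section{The excursion-splicing estimator}

The estimator pools data at states that are seen often and uses importance weights to cross the others. It has one input, a count threshold $L$. Let $k=\lceil(\log T)^3\rceil$.

\paragraph{Frequent states.} Let $\widehat n(s)$ count the visits to $s$ before time $\lfloor T/2\rfloor$. We call this part of the data the pilot. Put
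\[
\mathcal K=\{s:\widehat n(s)\ge L\},\qquad \mathcal H=\mathcal S\setminus\mathcal K,\qquad n_s=\lfloor\widehat n(s)/(30k)\rfloor .
\]

\paragraph{Excursions.} An excursion from $s\in\mathcal K$ runs from a visit to $s$ until the next visit to $\mathcal K$. Restart the clock at its beginning, call its length $\ell\ge1$, and set
\[
\eta_u=\frac{\pi_e(A_u\mid S_u)}{\pi_b(A_u\mid S_u)},\qquad W_u=\prod_{j<u}\gamma\eta_j .
\]
For each $s\in\mathcal K$, divide the first $5kn_s$ excursions from $s$ after the pilot into five replicates. Each replicate consists of $k$ folds with $n_s$ excursions from $s$. If $\mathcal K$ is empty or there are too few complete excursions, output $0$. For fold $i$ of a replicate, let $\hP_i(s,s')$, $\widehat y_i(s)$ and $\widehat d_i(s)$ be the averages, over its excursions from $s$, of
\[
W_\ell\,\ind\{S_\ell=s'\},\qquad\sum_{u<\ell}W_{u+1}R_u,\qquad\sum_{u<\ell}W_{u+1}.
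\]

\paragraph{Splicing.} Read fold indices modulo $k$. For $\gamma<1$, let the row vector $\mu_0$ be the restriction of $p_0$ to $\mathcal K$ and compute
\begin{equation}\label{eq:estd}
\frac{1-\gamma}{\gamma}\cdot\frac1k\sum_{g=1}^k\sum_{i=0}^{k-1}\mu_0\hP_{g+1}\cdots\hP_{g+i}\,\widehat y_{g+i+1}.
\end{equation}
For $\gamma=1$, let $\mu_0$ be uniform on $\mathcal K$ and compute, with $0/0=0$,
\begin{equation}\label{eq:estl}
\frac{k^{-1}\sum_{g=1}^k\mu_0\hP_{g+1}\cdots\hP_{g+k-1}\,\widehat y_g}{k^{-1}\sum_{g=1}^k\mu_0\hP_{g+1}\cdots\hP_{g+k-1}\,\widehat d_g}.
\end{equation}
The estimate $\es$ is the median of the five replicate values, clipped to $[-1,1]$.

\medskip
Our theorems ask that $L$ exceed a large power of $\log T$, which we have not optimized. The choice $L=\exp\{(\log\log T)^2\}$ meets this for large $T$ whatever the model parameters. Throughout,
\[
\mathcal R=\{s:p_b(\{s\})<4L/T\},\qquad m\in[1/T,1]\text{ satisfies }m\ge p_b(\mathcal R),\qquad\Lambda=m^{a-1}.
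\]
Note that $\Lambda^{-\delta}=\Lambda m=m^a$ and $\Lambda\le T^{1/(1+\delta)}$.

Three lemmas serve both estimands. All lemmas are proved in the appendix.

\begin{lemma}\label{lem:pilot}
Let Assumptions \ref{as:mdp} and \ref{as:l2} hold, and let $L\ge k^2$. With probability at least $1-T^{-2}$, all the required excursions are complete by time $T$, and the pilot satisfies
\begin{equation}\label{eq:pilot}
\mathcal H\subseteq\mathcal R,\qquad\text{and}\qquad kn_s\asymp Tp_b(s),\quad p_b(s)\ge1/T\quad\text{for all }s\in\mathcal K .
\end{equation}
\end{lemma}

From now on, condition on a pilot satisfying \eqref{eq:pilot} and extend the trajectory indefinitely, so that all excursions exist. By Lemma \ref{lem:pilot} this changes the MSE by $O(T^{-2})$. The process can be generated by drawing, at each visit to $s\in\mathcal K$, the next item of an i.i.d.\ stack of excursions attached to $s$. Hence the excursions used by ES are independent, and so are the five replicates. If each replicate has mean absolute error at most $\Delta$, then $\prob(|\es-\theta|>x)\le\binom53(\Delta/x)^3$, which gives $\mse\lesssim\Delta^2$. \emph{It therefore suffices to bound the mean absolute error of one replicate.}

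Write $\E_s$ and $\E_s^e$ for expectation over an excursion from $s$ under $\pi_b$ and $\pi_e$. Put
\[
P=\E\hP_i,\qquad E_i=\hP_i-P,\qquad\hmu_i=\mu_0\hP_1\cdots\hP_i,\qquad h(s)=P_e(s,\mathcal H),\qquad G=\sum_{u=2}^\ell W_u .
\]
Then $P(s,s')=\E^e_s[\gamma^\ell\ind\{\ell<\infty,S_\ell=s'\}]$ is substochastic, and
\begin{equation}\label{eq:expand}
\hmu_i=\mu_0P^i+\sum_{l<i}\hmu_lE_{l+1}P^{i-l-1}.
\end{equation}
For each estimand we will choose $b\in(0,a\wedge\frac12]$, bounded below by a positive constant. We then define $\alpha\in(1,2)$ by $1-1/\alpha=b(1-1/\log T)$ and verify that
\begin{equation}\label{eq:moment}
L\ge k^{20/b},\qquad \E_sG^\alpha\lesssim(\log T)^2h(s)\quad\text{for }s\in\mathcal K .
\end{equation}
Since $x\mapsto x/(1-x)$ has derivative at least one,
\begin{equation}\label{eq:alpha}
\alpha-1\le b/(1-b)-b/\log T .
\end{equation}
Let $\bar h=\sum_{j\ge0}(1-1/k)^jP^jh$. For a row vector $\nu$ on $\mathcal K$, the noise from short and long excursions is measured by
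\[
\|\nu\|_\sh^2=\sum_s\frac{\nu(s)^2}{n_s},\qquad\|\nu\|_\lo^\alpha=\sum_s\frac{\bar h(s)|\nu(s)|^\alpha}{n_s^{\alpha-1}},\qquad\|\nu\|_*=\|\nu\|_\sh+\|\nu\|_\lo .
\]

\begin{lemma}\label{lem:noise}
Assume \eqref{eq:moment}, and let $\nu$ be deterministic.
\begin{enumerate}
\item[(a)] Let $X$ be a real function of an excursion with $|X|\lesssim1+G$. Let $\widehat x(s)$ be its average over the excursions from $s$ in $j$ folds. Then $\E|\nu(\widehat x-\E\widehat x)|\lesssim j^{-1/2}\|\nu\|_\sh+k\|\nu\|_\lo$.
\item[(b)] We have $\|\nu\|_*\le k^{-6}\|\nu\|_1$, and $\E\|\nu E_iP^j\|_*\le k^{-6}\|\nu\|_*$ for $0\le j<k$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:ref}
Assume $\delta$-weak overlap. If $0\le\bar\mu(s)\lesssim p_e(s)$ on $\mathcal K$, $\bar\mu P\le\bar\mu$ and $\bar\mu h\lesssim m^a$, then
\[
\|\bar\mu\|_\sh^2\lesssim k\,r_T(\delta),\qquad\|\bar\mu\|_\lo\lesssim k^2m^a(Tm)^{-b}.
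\]
\end{lemma}

Part (b) of Lemma \ref{lem:noise} is the reason the number of frequent states plays no role. Each additional factor of sampling noise shrinks the norm by $k^{-6}$, however large $\mathcal K$ is.

\subsection{Guarantees for discounted rewards}

\begin{thm}\label{thm:disc}
Let $\gamma<1$, and let Assumptions \ref{as:mdp}--\ref{as:l2} and $\delta$-weak overlap hold. Put $b=\min\{\frac12,a,\zeta^{-1}\log(1/\gamma)\}$. If $L\ge k^{20/b}$, then
\[
\mse(\es)\lesssim r_T(\delta)+(\log T)^{18}m^{2a}(Tm)^{-2b}+p_0(\mathcal R)^2 .
\]
\end{thm}

\begin{proof}
For $u\ge2$, a change of measure gives
\[
\E_s[W_u^\alpha\ind\{\ell\ge u\}]\le h(s)(\gamma^\alpha C^{\alpha-1})^u\le h(s)\gamma^{\alpha u/\log T}.
\]
Minkowski's inequality yields \eqref{eq:moment}. Let $\mu_i=\mu_0P^i$ and $\bar\mu=(1-\gamma)\sum_i\mu_i$. Then $\bar\mu\le p_e$ on $\mathcal K$, $\bar\mu P\le\bar\mu$, and $\bar\mu h\le p_e(\mathcal H)/\gamma\lesssim m^a$. So Lemma \ref{lem:ref} applies.

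Let $v(s)=\E_{\pi_e}[\sum_t\gamma^{t+1}R_t\mid S_0=s]$ for $s\in\mathcal K$. Then $|\theta-\frac{1-\gamma}\gamma\mu_0v|\le p_0(\mathcal R)$. By the strong Markov property, $D_i=\widehat y_i+\hP_iv-v$ has mean zero. Telescoping gives
\[
\sum_{i<k}\hmu_i\widehat y_{i+1}-\mu_0v=\sum_{i<k}\mu_iD_{i+1}+\sum_{i<k}(\hmu_i-\mu_i)D_{i+1}-\hmu_kv .
\]
The last term is $O(\gamma^k)$ in $L^1$. Let $e_i=\E\|\hmu_i-\mu_i\|_*$. By \eqref{eq:expand} and Lemma \ref{lem:noise}(b), applied conditionally on earlier folds, $e_i\le k^{-6}\sum_{l<i}(\|\mu_l\|_*+e_l)$. Hence $\max_{i<k} e_i\lesssim k^{-5}\|\bar\mu\|_*$, and by Lemma \ref{lem:noise}(a) the middle sum is $O(k^{-3}\|\bar\mu\|_*)$ in $L^1$.

These bounds hold for every cyclic shift of the folds. Averaged over shifts, the first sum on the right becomes $(\sum_{i<k}\mu_i)(k^{-1}\sum_gD_g)$. By Lemma \ref{lem:noise}(a) with $j=k$, it is $O(k^{-1/2}\|\bar\mu\|_\sh+k\|\bar\mu\|_\lo)$ in $L^1$. So \eqref{eq:estd} has mean absolute error $O(\sqrt{r_T(\delta)}+k^3m^a(Tm)^{-b}+p_0(\mathcal R))$.
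\end{proof}

The last term of the bound is always $O(m^{2a})$. It vanishes for large $T$ if the MDP is fixed and $p_0$ has finite support. We do not claim that Theorem \ref{thm:disc} is sharp in general.

\subsection{Guarantees for long-run average rewards}

We now come to the main result. It rests on the following observation. Under geometric mixing the target chain leaves any set of small probability at nearly the mixing rate, so the weights accumulated across $\mathcal H$ have tail index close to $1+\delta_0$.

\begin{thm}\label{thm:main}
Let $\gamma=1$, and let Assumptions \ref{as:mdp}, \ref{as:pol}, \ref{as:geo} and $\delta$-weak overlap hold with $\delta\ge\delta_0$. There is a constant $c$ such that, if $L\ge k^{40/a_0}$,
\begin{equation}\label{eq:main}
\mse(\es)\lesssim r_T(\delta)+T^{cm^a}m^{2a}\,r_{Tm}(\delta_0).
\end{equation}
\end{thm}

\begin{proof}
We may assume that $m$ is below a small constant, since otherwise \eqref{eq:main} is trivial for large $c$. Let $\mathcal U=\mathcal H\cup\{\omega>\Lambda\}$. By \eqref{eq:tail}, $p_e(\mathcal U)\lesssim m^a$. Assumption \ref{as:geo} gives
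\begin{equation}\label{eq:escape}
P_e(s,\mathcal U)\le\rho':=\rho+p_e(\mathcal U)\qquad\text{for every }s .
\end{equation}
Define $\delta'$ by $\rho'=C^{-\delta'}$, and recall that $\rho=C^{-\delta_0}$. As $m$ is small, we have $p_e(\mathcal U)\le\frac12$, $\delta'\ge\delta_0/2$ and $0\le\delta_0-\delta'\lesssim m^a$. Put
\[
\Gamma=T^{\delta_0-\delta'},\qquad\Delta=\sqrt{r_T(\delta)}+\Gamma m^a\sqrt{r_{Tm}(\delta_0)} .
\]
We show that \eqref{eq:estl} has mean absolute error $O(\Delta)$.

Take $b=\frac12\wedge\frac{\delta'}{1+\delta'}\ge a_0/2$. For $u\ge2$, \eqref{eq:escape} and \eqref{eq:alpha} give
\[
\E_s[W_u^\alpha\ind\{\ell\ge u\}]=\E^e_s[W_u^{\alpha-1}\ind\{\ell\ge u\}]\le C^{(\alpha-1)u}h(s)(\rho')^{u-2}\lesssim h(s)C^{-ub/\log T}.
\]
Minkowski's inequality yields \eqref{eq:moment}.

Here $P$ is the kernel of the target chain watched on $\mathcal K$. It is stochastic, with invariant law $\bar\mu=p_e(\cdot\mid\mathcal K)$. It equals $P_e$ followed by the kernel of first entrance to $\mathcal K$, so it contracts total variation by $\rho$. Also $\bar\mu h\le2p_e(\mathcal H)\lesssim m^a$. Since $b\ge(a_0\wedge\frac12)-(\delta_0-\delta')$, Lemma \ref{lem:ref} and \eqref{eq:r} give
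\begin{equation}\label{eq:mubar}
\|\bar\mu\|_*\lesssim k^2\Delta .
\end{equation}

Let $V$ be the bounded function $\sum_{j\ge0}P_e^j(\bar r-\theta)$, shifted by a constant so that its restriction $v$ to $\mathcal K$ has $\bar\mu v=0$. Along an excursion,
\begin{equation}\label{eq:tele}
\sum_{u<\ell}W_{u+1}(R_u-\theta)+W_\ell v(S_\ell)-v(S_0)=\sum_{u<\ell}W_u\xi_u,
\end{equation}
where $\xi_u=\eta_u(R_u-\theta+V(S_{u+1}))-V(S_u)$. The $\xi_u$ are bounded martingale differences under $\pi_b$, and $\E_s\sum_{u<\ell}W_u=\E_s^e\ell<\infty$. So \eqref{eq:tele} has mean zero. With $\widehat f_i=\widehat y_i-\theta\widehat d_i$ and $f=\E\widehat f_i$, this says $f=v-Pv$. In particular $\|P^jv\|_\infty+\|P^jf\|_\infty\lesssim\rho^j$.

The error of \eqref{eq:estl} is $Z$ divided by its denominator, where $Z$ is the average of $\hmu_{k-1}\widehat f_k$ over the cyclic shifts of the folds. The next three results, which hold in the setting of this proof, control the pieces.

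\begin{lemma}\label{lem:forget}
For $k/2\le i<k$, we have $\E\|\hmu_i-\bar\mu\|_*\lesssim k^{-4}\|\bar\mu\|_*+kT^{-3}$.
\end{lemma}
\begin{lemma}\label{lem:lin}
The sum $Z_0=k^{-1}\sum_{g=1}^k\bar\mu(\widehat f_g+\hP_gv-v)$ satisfies $\E|Z_0|\lesssim\Delta$.
\end{lemma}
\begin{lemma}\label{lem:den}
The denominator of \eqref{eq:estl} is at least $3/4$ with probability at least $1-T^{-2}$.
\end{lemma}

By \eqref{eq:expand},
\[
\hmu_{k-1}\widehat f_k=\hmu_{k-1}(\widehat f_k-f)+\sum_{l=0}^{k-2}\hmu_lE_{l+1}P^{k-2-l}f+\mu_0P^{k-1}f .
\]
On the right, drop the last term and replace every $\hmu_l$ by $\bar\mu$. For $l<k/2$ the replacement costs $O(\rho^{k/2})$ in $L^1$, since $\E\|(\hmu_l-\bar\mu)E_{l+1}\|_1\le4$. For $l\ge k/2$ it costs $O(k\,\E\|\hmu_l-\bar\mu\|_*)$ by Lemma \ref{lem:noise}(a). By Lemma \ref{lem:forget} and \eqref{eq:mubar}, the total cost is $O(\Delta)$.

Now average over shifts, using $\sum_{j\le k-2}P^jf=v-P^{k-1}v$. What remains is
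\[
\frac1k\sum_g\bar\mu\big\{\widehat f_g-f+E_g(v-P^{k-1}v)\big\},
\]
which differs from $Z_0$ by $O(\rho^k)$ in $L^1$. Hence $\E|Z|\lesssim\Delta$ by Lemma \ref{lem:lin}. The ratio \eqref{eq:estl} always lies in $[-1,1]$, so Lemma \ref{lem:den} completes the proof.
\end{proof}

If nuisance estimates of known accuracy are available, one can run whichever of ES and TDR has the smaller bound. This replaces $K_T^2\Xi_T^2$ in \eqref{eq:mw} by its minimum with the second term of \eqref{eq:main}.

\section{Mixing-implied minimax rates}

Two questions remain. When does \eqref{eq:main} reduce to the oracle rate, and can any estimator do better when it does not? We start with the class defined by mixing and policy overlap alone.

\begin{coro}\label{cor:mix}
Let $\gamma=1$, let Assumptions \ref{as:mdp}, \ref{as:pol} and \ref{as:geo} hold, and let $k^{40/a_0}\le L\le\sqrt T$. Then $\mse(\es)\lesssim r_T(\delta_0)$ under each of the following conditions:
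\begin{enumerate}
\item $|\mathcal S|\le T/\{4L(\log T)^{1+\zeta t_0}\}$;
\item $\mathcal S$ is countable and $\sum_sp_b(s)\{\log(1/p_b(s))\}^{1+\zeta t_0}$ is bounded by a constant;
\item $\zeta t_0<1$ and $p_b(\mathcal R)$ is below a sufficiently small constant.
\end{enumerate}
For every fixed MDP with countably many states, $\mse(\es)\le T^{o(1)}r_T(\delta_0)$.
\end{coro}

\begin{proof}
Apply Theorem \ref{thm:main} with $\delta=\delta_0$. In all three regimes of \eqref{eq:mw}, $m^{2a_0}r_{Tm}(\delta_0)\le r_T(\delta_0)$. In the first two cases we can take $m^{a_0}\log T\lesssim1$, by counting and by Markov's inequality respectively. In the third case, for small $m$, the exponent $\delta'$ in the proof of Theorem \ref{thm:main} exceeds $\delta_1=(1+\delta_0)/2>1$. That proof then applies with $\Gamma=1$ and $\delta_1$ in place of $\delta_0$, and $m^{2a_0}r_{Tm}(\delta_1)\le1/T$. Finally, $p_b(\mathcal R)\to0$ for a fixed countable MDP.
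\end{proof}

Fix $\zeta$, $t_0$, $\delta\ge\delta_0$ and a sufficiently large constant $B$. Let $\mathfrak M(N,T)$ be the minimax MSE for the long-run average reward over all problems with at most $N$ states that satisfy Assumptions \ref{as:mdp}, \ref{as:pol}, \ref{as:geo} and $\delta$-weak overlap. For $\delta=\delta_0$ the last requirement is automatic.

\begin{thm}\label{thm:minimax}
There is a constant $c\ge1$ such that the following hold for large $T$.
\begin{enumerate}
\item[(a)] If $(\log T)^5\le N\le T/(\log T)^c$, then
\[
r_T(\delta)+(\log T)^{-8}\,\frac{N^{2(a-a_0)}}{T^{2a}}\lesssim\mathfrak M(N,T)\lesssim r_T(\delta)+(\log T)^{c}\,\frac{N^{2(a-a_0)}}{T^{2a}} .
\]
If moreover $\delta=\delta_0$, then $\mathfrak M(N,T)\asymp r_T(\delta_0)$.
\item[(b)] If $N\ge T(\log T)^8$, then
\[
(\log T)^{-30}\,T^{-2/(2+\zeta t_0)}\lesssim\mathfrak M(N,T)\lesssim T^{-2/(2+\zeta t_0)} .
\]
The lower bound holds even over problems with $\omega\le2/(1-\rho)$.
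\end{enumerate}
\end{thm}

In the mixing class, the minimax exponent therefore equals $1\wedge\frac{2}{1+\zeta t_0}$ for $N=T^{x}$ with any $0<x<1$, and $\frac{2}{2+\zeta t_0}$ for any $x>1$. We do not resolve the window in which $N/T$ lies between two powers of $\log T$, nor the logarithmic gaps in the two displays.

\subsection{Proof of Theorem \ref{thm:minimax}}

The upper bounds in (a) follow from Theorem \ref{thm:main} and Corollary \ref{cor:mix} with $L=k^{40/a_0}$ and $m=4NL/T$. (When $\delta_0>1$, note that $m^{2a}r_{Tm}(\delta_0)\le1/T$.) The upper bound in (b) is Corollary 2.2 of \citet{hw}: under Assumptions \ref{as:mdp}, \ref{as:pol} and \ref{as:geo}, partial-history importance weighting has MSE $O(T^{-2/(2+\zeta t_0)})$, uniformly over finite state spaces.

All lower-bound instances have actions $\{0,1\}$, with $\pi_e(1\mid s)=1$ and $\pi_b(1\mid s)=1/C$. We use two lemmas. The first is a form of the information-percolation bound.

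\begin{lemma}[\citealp{abbe,pw}]\label{lem:perc}
Take a finite multigraph with a source and a sink. Let $\sigma=1$ at the source, and give the other vertices independent uniform signs $\sigma$. Call the sign of the sink $\sigma_\star$. For each edge $e=\{u,u'\}$ we observe $\sigma_u\sigma_{u'}Z_e$, where the $Z_e$ are independent signs with means $c_e$, independent of $\sigma$. Then
\[
\E\big[\E[\sigma_\star\mid\text{observations}]^2\big]\le\sum_{\text{paths}}\ \prod_{e\in\text{path}}c_e^2,
\]
where the sum is over self-avoiding paths from the source to the sink.
\end{lemma}

For the second, let $x_1,\dots,x_n$ be independent uniform labels in $\{1,\dots,M\}$. Call a label \emph{marked} if it is at most $n$. Call a time \emph{exposed} if its label is marked or also occurs at another time. A \emph{trail} of size $d$ is a list of pairs of times $(t_1,t_1'),\dots,(t_d,t_d')$ such that:
\begin{itemize}
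\item $1\le|t_i-t_i'|\le J$ for every $i$;
\item the $2d$ times are distinct, except that $t_i'=t_{i+1}$ is allowed;
\item for $i<d$, the time $t_i'$ is exposed and has the same label as $t_{i+1}$.
\end{itemize}

\begin{lemma}\label{lem:trail}
If $w\ge1$ and $M\ge256nJ^2w^2$, then $\E\sum_{\text{trails}}w^d\le4nJw$.
\end{lemma}

\paragraph{A ladder.} Let $\beta=\rho^{1/a}$. Since $a\ge a_0$, we have $\rho/C\le\beta<\rho$. So some $\rho_0\in[0,\rho]$ solves $\rho/C+(1-1/C)\rho_0=\beta$. Consider heights $0,\dots,I+J$. From a height below $I$, move up one step with probability $\rho$ under action $1$ and $\rho_0$ under action $0$. From heights $I,\dots,I+J-1$, move up with probability $\rho$ under either action. In all other cases, go to $0$.

Every transition goes to $0$ with probability at least $1-\rho$, so Assumption \ref{as:geo} holds. The stationary probability of height $i$ is proportional to $\rho^i$ under $\pi_e$, and to $\beta^{i\wedge I}\rho^{(i-I)_+}$ under $\pi_b$. Their ratio is of order $\beta^{-(i\wedge I)/(1+\delta)}$. For $i\le I$, the heights from $i$ upward have behavior probability $O(\beta^i)$. Thus $\delta$-weak overlap holds.

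\paragraph{The term $r_T(\delta)$.} Take $J=0$ and $I=\lfloor\log T/\log(1/\beta)\rfloor$. Put $\Sigma=\sum_{i\le I}(\rho^2/\beta)^i$ and $\epsilon=1/(4\sqrt{T\Sigma})$. Since $\rho^2/\beta=\beta^{2a-1}$, we have $\Sigma\asymp Tr_T(\delta)$. Consider two problems with $\pm1$ rewards, whose means at height $i$ are $\epsilon(\rho/\beta)^i$ and $-\epsilon(\rho/\beta)^i$. These means are at most $1/(4\sqrt{T\beta^i})\le1/4$ in absolute value. The Kullback--Leibler divergence between the two trajectory laws is therefore at most $3T\epsilon^2\Sigma=3/16$. The two values of $\theta$ differ by a quantity of order $\epsilon\Sigma$. Le Cam's two-point bound gives $\mathfrak M(N,T)\gtrsim\Sigma/T\asymp r_T(\delta)$.

\paragraph{The term depending on $N$.} Put $q=\rho/C=\rho^{1/a_0}$ and
\[
J=\Big\lceil\frac{\log(16N)}{\log(1/q)}\Big\rceil,\quad M=\Big\lfloor\frac N{4(J+1)}\Big\rfloor,\quad n_0=\Big\lfloor\frac M{256(J+1)^3}\Big\rfloor,\quad I=\Big\lceil\frac{\log(8T/n_0)}{\log(1/\beta)}\Big\rceil .
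\]
Then $n_0\gtrsim N/(\log T)^4$. For $0\le j\le J$, call height $I+j$ level $j$, and split it into states $(j,x,z)$ with $1\le x\le M$ and $z=\pm1$. There are at most $N$ states in total.

Draw independent uniform signs $\sigma_\star$ and $\sigma(j,x)$ for $0<j<J$. Set $\sigma(0,\cdot)=1$ and $\sigma(J,\cdot)=\sigma_\star$. On entering a level, draw a fresh uniform label $x'$. The new sign is $z'=1$ at level $0$. On a move from $(j,x,z)$ to level $j+1$, it is $z'=z\sigma(j,x)\sigma(j+1,x')$ under action $1$, and uniform under action $0$. The reward is $z$ at level $J$ and zero elsewhere.

Given a level $j\ge1$, each state has probability at least $(1-1/C)/(2M)$ under $p_b$ and at most $1/M$ under $p_e$. At level $0$ the two conditional laws agree. So weak overlap still holds. Under $\pi_e$ we always have $z=\sigma(j,x)$, so $\theta=\sigma_\star\theta_\star$ for a deterministic
\[
\theta_\star\asymp\rho^{I+J}\gtrsim(n_0/T)^aN^{-a_0}.
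\]
The Bayes risk equals $\theta_\star^2(1-\E[\E[\sigma_\star\mid\text{data}]^2])$, so it suffices to bound the expectation by $1/2$.

The heights, labels and actions are independent of $\sigma$. By the choice of $I$ and Markov's inequality, with probability at least $3/4$ the trajectory starts below height $I$ and enters level $0$ at most $n_0$ times. On this event, given the heights, labels and actions, the signs are equivalent to the observations of Lemma \ref{lem:perc} together with independent fair coins. The vertices are the pairs $(j,x)$, with level $0$ merged into the source and level $J$ into the sink. Each upward move between levels under action $1$ is an edge with $c_e=1$.

Generate the $n_0$ passages in advance, as rows of $J+1$ labelled cells, and number all $n=n_0(J+1)$ cells consecutively. A step between neighboring cells of a row can be an edge only if it uses action $1$ and moves up. These events are independent, have probability $q$, and are independent of the labels. In a self-avoiding path, merge successive edges that share a cell. The result is a trail covering at least $J$ distinct steps. By Lemma \ref{lem:trail} with $w=1$, the expected number of paths is at most $4nJq^J\le1/4$. Together with the excluded event, this gives the required bound of $1/2$ and proves (a).

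\paragraph{Large state spaces.} We now hide the level as well. Put $q=\rho^2/C$ and
\[
J=\Big\lceil\frac{\log(T\log^4T)}{\log(1/q)}\Big\rceil,\qquad n=T+J+1,\qquad M=256n(J+1)^6 .
\]
States are triples $(x,y,z)$ with $1\le x\le M$, $y\in\mathbb Z_{J+1}$ and $z=\pm1$. There are $O(T\log^7T)\le N$ of them. Let $\phi_x=0$ for marked labels, and draw the other $\phi_x$ independently and uniformly from $\mathbb Z_{J+1}$. The level of a state is $j=y-\phi_x$, read in $\{0,\dots,J\}$. A state with a marked label is a source if $j=0$ and a sink if $j=J$. Let $\sigma(j,x)$ be $1$ at sources, a common uniform sign $\sigma_\star$ at sinks, and independent and uniform elsewhere. The reward is $z$ at sinks and zero elsewhere. Call $z\sigma(j,x)$ the \emph{type} of the state.

Each transition draws a fresh uniform label. Under action $1$, with probability $\rho$, the level \emph{advances} by one modulo $J+1$. Otherwise, and always under action $0$, it is \emph{reset} to a uniform level. The new type is $1$ at a source. It equals the old type after an advance from a level below $J$. In all other cases it is uniform. The law of the labels, actions, levels and types does not depend on $(\phi,\sigma)$.

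Let $\nu$ be the state law just after a reset. Both kernels dominate $(1-\rho)\nu$, so Assumption \ref{as:geo} holds and $p_b\ge(1-\rho)\nu$. In stationarity $(j,x)$ is uniform, so $p_e\le2\nu$. Hence $\omega\le2/(1-\rho)$. The type at a sink is a fair coin unless the chain arrived by $J$ advances from a source. Therefore $\theta=\sigma_\star\theta_\star$, where
\[
\theta_\star=\frac{(n/M)^2\rho^J}{J+1},\qquad\theta_\star^2\gtrsim(\log T)^{-30}\,T^{-2/(2+\zeta t_0)} .
\]

Start the chain from $\nu$ at time $-J$. It is stationary at time $0$: the initial type can survive $J$ steps only from level $0$, where its conditional law under $\nu$ is the stationary one. Give the statistician this longer trajectory of $n$ states, together with the levels at all exposed times. At an unexposed time, $\phi_x$ and $\sigma(\cdot,x)$ are used only once, so $(y,z)$ is independent uniform noise. At an exposed time, $y$ now reveals only $\phi_x$.

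Condition on the labels, the actions and the revealed levels. The types at successive exposed times then form a Markov chain, because level transitions do not depend on types. Every visit to a source is exposed, so the first of these types is uniform unless it is at a source. Let $t<t'=t+l$ be successive exposed times, with no source at $t'$. The type at $t'$ is the type at $t$ times an independent sign with some mean $c_e$. This mean is zero unless all $l$ actions are $1$ and the level at $t'$ exceeds that at $t$ by exactly $l$. In that case
\[
c_e=\frac{\rho^l}{\rho^l+(1-\rho^l)/(J+1)}\le(J+1)\rho^l .
\]
The products $z_tz_{t'}$ are thus observations as in Lemma \ref{lem:perc}, and they carry all the information about $\sigma_\star$. The vertices are the pairs $(j,x)$, with the sources merged and the sinks merged.

A self-avoiding path with all $c_e>0$ is a trail. Its steps are distinct, and there are at least $J$ of them because it climbs from level $0$ to level $J$. Each step has action $1$ with probability $1/C$, independently of the other steps and of the labels. So, given the labels, a trail of size $d$ contributes at most $(J+1)^{2d}q^J$ in expectation. Lemmas \ref{lem:perc} and \ref{lem:trail}, with $w=(J+1)^2$, give
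\[
\E\big[\E[\sigma_\star\mid\text{data}]^2\big]\le4n(J+1)^3q^J=O(1/\log T).
\]
The Bayes risk is at least $\theta_\star^2/2$ for large $T$. This proves (b). \qed

\appendix
\section{Technical lemmas for the upper bounds}

\subsection{Proof of Lemma \ref{lem:pilot}}

By Assumption \ref{as:l2}, some $j\le2C_{\rm mix}+1$ has $\|P_b^j-\Pi\|\le1/2$. Taking powers, $\|P_b^g-\Pi\|\le1/T$ for some $g\lesssim\log T$. Let $n=\lfloor T/2\rfloor$. Fix a set $D$ with $p=p_b(D)$, and let $X$ count the visits to $D$ in $n$ consecutive periods.

Take $z=\pm1/4$ and $\varphi=e^{z\ind_D/2}$, viewed also as a multiplication operator on $L^2(p_b)$. The visit count $X'$ along $n'\le T$ times spaced $g$ apart satisfies
\[
\E e^{zX'}=\langle\varphi,(\varphi P_b^g\varphi)^{n'-1}\varphi\rangle\le(\|\varphi\|_2^2+2/T)^{n'}\le\exp\{n'p(z+z^2)+2\}.
\]
H\"older's inequality over the $g$ residue classes gives $\E e^{z(X-np)/g}\le\exp\{np/(16g)+2\}$. Hence
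\begin{equation}\label{eq:count}
|X-np|\le(np+L)/4
\end{equation}
fails with probability at most $2\exp\{2-L/(16g)\}$.

Identify $\mathcal S$ with a Borel subset of $[0,1]$ and cut it at the quantiles of $p_b$. This gives at most $2T+1$ cells, each of which is a single state or has mass at most $1/T$. With probability at least $1-T^{-2}$, \eqref{eq:count} holds for every cell, both in the pilot and in the next $n$ periods.

On this event no cell of mass at most $1/T$ meets $\mathcal K$. A singleton cell outside $\mathcal K$ has $np<5L/3$. So $\mathcal H\subseteq\mathcal R$. For $s\in\mathcal K$, \eqref{eq:count} and $L\le\widehat n(s)$ give $\frac35\widehat n(s)\le np_b(s)\le\frac53\widehat n(s)$, which proves \eqref{eq:pilot}. The next $n$ periods contain at least $\frac34np_b(s)-L/4\ge\widehat n(s)/5$ visits to $s$. All but the last start a complete excursion, and $\widehat n(s)/5-1\ge\widehat n(s)/6\ge5kn_s$. \qed

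\subsection{Proof of Lemma \ref{lem:noise}}

For independent centered variables and $1\le p\le2$, we have $\E|\sum_i X_i|^p\le2\sum_i\E|X_i|^p$ \citep{vbe}. So, for an excursion statistic $X$ averaged over $j$ folds,
\begin{equation}\label{eq:vbe}
\E|\nu(\widehat x-\E\widehat x)|^p\le8\sum_s|\nu(s)|^p(jn_s)^{1-p}\,\E_s|X|^p .
\end{equation}
For (a), write $X$ as a bounded part plus a part of size $O(G)$. Apply \eqref{eq:vbe} with $p=2$ to the first and with $p=\alpha$ to the second, using \eqref{eq:moment} and $h\le\bar h$.

For (b), let $n_{\min}=\min_s n_s\ge L/(60k)\ge k^{18/b}$. Then $n_{\min}^{-1/2}\le n_{\min}^{-(1-1/\alpha)}\le k^{-9}$. Since $\bar h\le k$, every vector $\nu$ satisfies
\begin{equation}\label{eq:norms}
\|\nu\|_*\le2k^{-8}\|\nu\|_\alpha\le2k^{-8}\|\nu\|_1,
\end{equation}
where $\|\cdot\|_\alpha$ is the ordinary $\ell_\alpha$ norm. This proves the first claim.

Coordinate $s'$ of $\nu E_iP^j$ is $\nu(\widehat x-\E\widehat x)$, computed on one fold, for the statistic $X(s')=W_\ell P^j(S_\ell,s')$. Split $X$ into $X'=X\ind\{\ell=1\}$ and $X''=X\ind\{\ell\ge2\}$, and write $\nu E_iP^j=U'+U''$ accordingly. The definition of $\bar h$ gives $P^{j+1}\bar h\le(1-1/k)^{-k}\bar h\le4\bar h$. Therefore
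\[
\sum_{s'}X'(s')^2\le C^2,\qquad\sum_{s'}\bar h(s')\,\E_sX'(s')^\alpha\le C\,(P^{j+1}\bar h)(s)\le4C\bar h(s),\qquad\sum_{s'}X''(s')^\alpha\le G^\alpha .
\]
Applying \eqref{eq:vbe} to each coordinate and summing gives, in the same order,
\[
\E\|U'\|_\sh^2\lesssim n_{\min}^{-1}\|\nu\|_\sh^2,\qquad\E\|U'\|_\lo^\alpha\lesssim n_{\min}^{1-\alpha}\|\nu\|_\lo^\alpha,\qquad\E\|U''\|_\alpha^\alpha\lesssim(\log T)^2\|\nu\|_\lo^\alpha .
\]
By Jensen's inequality and \eqref{eq:norms}, $\E\|U'+U''\|_*\lesssim k^{-7}\|\nu\|_*$. This is at most $k^{-6}\|\nu\|_*$ for large $T$. \qed

\subsection{Proof of Lemma \ref{lem:ref}}

For $s\in\mathcal K$, \eqref{eq:pilot} and \eqref{eq:tail} give $\bar\mu(s)/n_s\lesssim k\omega(s)/T$ and $\omega(s)\lesssim T^{1/(1+\delta)}$. By \eqref{eq:tail} and \eqref{eq:r},
\[
\|\bar\mu\|_\sh^2\lesssim\frac kT\int_{\mathcal K}\omega\,dp_e\lesssim k\,r_T(\delta).
\]
Next, $\bar\mu P\le\bar\mu$ implies $\bar\mu\bar h\le k\,\bar\mu h\lesssim km^a$. By \eqref{eq:alpha}, $\delta-(\alpha-1)\gtrsim1/\log T$. Splitting at $\omega=\Lambda$ and using \eqref{eq:tail},
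\[
\|\bar\mu\|_\lo^\alpha\lesssim\Big(\frac kT\Big)^{\alpha-1}\Big\{\Lambda^{\alpha-1}\bar\mu\bar h+k\int_{\omega>\Lambda}\omega^{\alpha-1}dp_e\Big\}\lesssim k^\alpha(\log T)\,m^a\Big(\frac\Lambda T\Big)^{\alpha-1}.
\]
The claim follows from $\Lambda/T=m^a/(Tm)$ and $(Tm)^{-(1-1/\alpha)}\le e\,(Tm)^{-b}$. \qed

\subsection{Proof of Lemma \ref{lem:forget}}

Let $e_i=\E\|\hmu_i-\bar\mu\|_*$ and $j_0=\lceil3t_0\log T\rceil$, so that $\rho^{j_0}\le T^{-3}$. Since $\E\|\hmu_i\|_1=1$, Lemma \ref{lem:noise}(b) gives $\E\|\hmu_i\|_*\le k^{-6}$ and $e_i\le1$.

Let $i\ge j_0$ and consider the terms of \eqref{eq:expand}. The first satisfies $\|\mu_0P^i-\bar\mu\|_*\le2T^{-3}$. A term with $l\ge i-j_0$ has expected norm at most $k^{-6}(\|\bar\mu\|_*+e_l)$. For $l<i-j_0$, put $z=\hmu_lE_{l+1}$. Then
\[
\|zP^{i-l-1}-(z\mathbf 1)\bar\mu\|_1\le2T^{-3}\|z\|_1,\qquad\E\|z\|_1\le2,\qquad\E|z\mathbf 1|\lesssim k\,\E\|\hmu_l\|_*\le k^{-5},
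\]
where the last bound is Lemma \ref{lem:noise}(a). Summing over $l$ gives
\[
e_i\le\kappa+\tfrac12\max_{i-j_0\le l<i}e_l,\qquad\text{with }\kappa\lesssim k^{-4}\|\bar\mu\|_*+kT^{-3}.
\]
By induction, $e_i\le2\kappa+2^{-\lfloor i/j_0\rfloor}$. For $i\ge k/2$ the last term is at most $T^{-3}$. \qed

\subsection{Proof of Lemma \ref{lem:lin}}

By \eqref{eq:tele}, $Z_0$ is the sum, over all excursions in the replicate and all $u<\ell$, of the terms $\bar\mu(s)W_u\xi_u/(kn_s)$, where $s$ is the starting state. Each term is $O(Y_u/T)$ with $Y_u=\omega(s)W_u$.

Run the target process in stationarity, and look at its segment from the last visit to $\mathcal K$ at or before time $0$ up to time $0$. Let $Y$ be $\omega$ at the start of the segment times the product of the $\eta$'s along it. By a change of measure and a decomposition over the length of the segment, every $\psi\ge0$ satisfies
\[
\sum_{s\in\mathcal K}p_b(s)\,\E_s\sum_{u<\ell}Y_u\psi(Y_u)=\sum_{s\in\mathcal K}p_e(s)\,\E^e_s\sum_{u<\ell}\psi(Y_u)=\E_e\psi(Y).
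\]
Fix $\tau>0$. The terms with $Y_u\le\tau$ are orthogonal, and we bound their sum in $L^2$. We bound the others in $L^1$. Since $kn_s\asymp Tp_b(s)$, this gives
\begin{equation}\label{eq:split}
\E|Z_0|\lesssim\big(\E_e[Y\wedge\tau]/T\big)^{1/2}+\prob_e(Y>\tau).
\end{equation}

A union bound over segment lengths would lose a logarithm in the tail of $Y$ when $\delta=\delta_0$. To avoid this, define $Y'$ in the same way from the last visit to the smaller set $\mathcal S\setminus\mathcal U$. Each of $Y$ and $Y'$ is the likelihood ratio of its segment between the stationary target law $\prob_e$ and the stationary behavior law $\prob_b$. The segment defining $Y$ is a function of the segment defining $Y'$. Hence
\[
\prob_e(Y>x)\le\prob_e(Y'>x/2)+\tfrac x2\,\prob_b(Y>x)\le\prob_e(Y'>x/2)+\tfrac12\prob_e(Y>x),
\]
so $\prob_e(Y>x)\le2\prob_e(Y'>x/2)$.

Let $u'$ be the length of the segment defining $Y'$. Then $Y'\le\Lambda C^{u'}$, and $Y'=\omega(S_0)$ if $u'=0$. By \eqref{eq:escape}, $\prob_e(u'\ge j)\le p_e(\mathcal U)(\rho')^{j-1}\lesssim m^aC^{-\delta'j}$ for $j\ge1$. Using \eqref{eq:tail} and $m^a=\Lambda^{-\delta}$, we obtain the following bound for $Y'$, and therefore for $Y$:
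\[
\prob_e(Y>x)\lesssim\begin{cases}x^{-\delta},&x\le\Lambda,\\ m^a(x/\Lambda)^{-\delta'},&x\ge\Lambda.\end{cases}
\]
Take $\tau=\Lambda(Tm)^{1/(1+\delta_0)}$. On $[\Lambda,\tau]$ we have $(x/\Lambda)^{-\delta'}\le\Gamma(x/\Lambda)^{-\delta_0}$. Integrating the tail and using \eqref{eq:r} and $\Lambda m=m^a$,
\[
\E_e[Y\wedge\tau]/T\lesssim r_T(\delta)+\Gamma m^{2a}r_{Tm}(\delta_0),\qquad\prob_e(Y>\tau)\lesssim\Gamma m^a(Tm)^{-a_0}\le\Delta .
\]
Substituting in \eqref{eq:split} proves the claim. \qed

\subsection{Proof of Lemma \ref{lem:den}}

We have $\E_sW_\ell=1$, and $\E_sW_\ell^\alpha\le k$ by \eqref{eq:moment}. Let $\tau_0=(8k^2)^{1/(\alpha-1)}\le k^{6/b}$. Then $\E_s[W_\ell\wedge\tau_0]\ge1-k\tau_0^{1-\alpha}=1-1/(8k)$. By Hoeffding's inequality and $n_s\ge k^{18/b}$, a given row sum of a given $\hP_i$ is below $1-1/(4k)$ with probability at most $\exp\{-2n_s/(8k\tau_0)^2\}\le e^{-k}$. There are at most $kT$ such row sums, and $kTe^{-k}\le T^{-2}$. If none is below this level, then, since $\widehat d_i\ge\hP_i\mathbf 1$, the denominator is at least $(1-1/(4k))^k\ge3/4$. \qed

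\section{Technical lemmas for the lower bounds}

\subsection{Proof of Lemma \ref{lem:perc}}

We recall the argument for completeness. Fix an edge $e=\{u,u'\}$, condition on all other observations, and put $X=\sigma_u\sigma_{u'}$. The function $\E[\sigma_\star\mid X]$ is affine in $X$. Since $XZ_e$ takes two values and has squared correlation at most $c_e^2$ with $X$, we have $\mathrm{Var}(\E[X\mid XZ_e])\le c_e^2\,\mathrm{Var}(X)$. So the left side of the claim does not decrease if this observation is replaced by one that shows $X$ with probability $c_e^2$ and shows nothing otherwise. Make this replacement edge by edge. If the shown edges do not join the sink to the source, flipping all signs in the component of the sink shows that the conditional mean of $\sigma_\star$ is zero. A union bound over paths finishes the proof. \qed

\subsection{Proof of Lemma \ref{lem:trail}}

Fix the times of a candidate trail of size $d$, and suppose that $t_i'=t_{i+1}$ for exactly $u$ indices $i<d$. The other $d-1-u$ indices require equal labels at disjoint pairs of times, which has probability $M^{-(d-1-u)}$.

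Reveal the labels of the $u$ shared times last, one at a time. Call such a time a hit if its label is marked or has already appeared. Each is a hit with conditional probability at most $2n/M$. If all $u$ are exposed, every non-hit has its label repeated by a later hit, and different non-hits have different labels. So there are at least $u/2$ hits. This has conditional probability at most $2^u(2n/M)^{u/2}=(8n/M)^{u/2}$.

There are $n$ choices for $t_1$, at most $2J$ choices for each $t_i'$ given $t_i$, and at most $n$ choices for each $t_{i+1}\ne t_i'$. Therefore
\[
\E\sum_{\text{trails}}w^d\le n\sum_{d\ge1}(2Jw)^d\Big(\frac nM+\sqrt{\frac{8n}M}\Big)^{d-1}\le4nJw,
\]
because the ratio of the series is at most $8Jw\sqrt{n/M}\le1/2$. \qed

\end{document}
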